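# THE PRICE OF ONE UNRESTRICTED RECORD IN MULTI-HEAD ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft prompt is a list of records that every head of a frozen attention layer reads through fixed key and value maps. We ask how many records confined to a subspace are needed to do the work of one unrestricted record. The layer has Gaussian weights, $H$ heads of dimension $r$ and width $d=Hr$, with $H$ and $r$ polynomially related. Error is uniform over unit queries. In the top value eigenspace of dimension $\kappa r$, and equally in a random subspace, the minimum count is
$$N=H^{(1+o(1))\log r/\log\kappa}.$$
This holds at the standard attention gain and every tolerance at most $r^{-1/2}$, as $\kappa\to\infty$ with $\kappa=r^{o(1)}$. For fixed $\kappa\ge12$ the count is $d^{\Theta(\log d)}$. The converse permits arbitrary record norms and free logit biases. The matching construction needs no biases, and it simulates any independent per-head prefixes with the same multiplicative overhead. The loss comes from orientation: for even $H\ge C\sqrt r$, a subspace of dimension at most $10r$, computed from keys and values together, reduces the count to at most $4d$.

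## 1 INTRODUCTION

Soft prompts and prefixes adapt a frozen Transformer by supplying extra records to its attention heads (Lester et al., 2021; Li & Liang, 2021). Low-dimensional parameterizations make such records cheaper to train and store (Qin et al., 2024; Chang et al., 2025). One would like to know how much prompt length is needed to recover what the missing dimensions provided.

Anonymous (2027) posed this question for the top eigenspace of the value map. For two heads and a scalar query, they proved that confinement raises an exact exponential rate. In their theorem both counts are exponential, the gain grows, and the cost disappears if records have free logit biases.

Their experiments show a starker effect that the theorem does not address. In RoBERTa-base on SST-2, *one* unrestricted record outperforms up to 256 confined records. At dimension 64 the eigenspace does no better than a random subspace. They leave multi-head theorems open, and their comparisons do not separate the orientation of a subspace from its dimension.

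We study the number of confined records needed to match one unrestricted record in a layer of standard shape (Section 2). A single record hands each head a constant value. No confined record carries all of these values, so a confined library must send different heads to different records, whatever their queries are. We determine the cost of this routing.

The paper makes three contributions.

1. **A superpolynomial converse** for eigenspaces and random subspaces. It holds for bounded queries, with free biases and no bound on record norms (Theorem 1).
2. **A matching construction**, which gives the exact leading exponent. It also shows that $12r$ record dimensions suffice to control all heads independently (Theorem 2).
3. **A better subspace.** With at most $10r$ dimensions, the cost falls from $d^{\Theta(\log d)}$ to at most $4d$ (Theorem 3).

## 2 THE MULTI-HEAD RECORD INTERFACE

Fix $a\in(0,1)$, let $r^a\le H\le r^{1/a}$, and put $d=Hr$. Limits are taken as $r\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ depend at most on $a$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

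The matrices $K,V\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries. Their $r\times d$ row blocks $K_h,V_h$ belong to head $h$. A *library* in a subspace $E\subset\mathbb R^d$ consists of records $z_1,\dots,z_N\in E$ and biases $b_i\in\mathbb R$. On a unit query $q\in\mathbb R^r$, head $h$ returns
$$F_h(q)=\frac{\sum_i e^{b_i+m\langle q,K_hz_i\rangle}\,V_hz_i}{\sum_i e^{b_i+m\langle q,K_hz_i\rangle}}.\tag{1}$$
In these units the usual $1/\sqrt r$ logit scaling is the gain $m=\sqrt r$. The $1/r$ scaling of Yang et al. (2022) is $m=1$.

The target is one unrestricted record $z_*\sim\mathcal N(0,I_d/r)$, independent of $K,V,E$, so that $|V_hz_*|\approx1$. Let $N_E(\delta)$ be the least size of a library in $E$ with
$$\max_h\ \sup_{|q|=1}|F_h(q)-V_hz_*|\le\delta,$$
or $\infty$ if there is none. The library may depend on $K$, $V$ and $z_*$.

**Gain-based subspaces.** Write $\dim E=k=\kappa r$, with $k\le d/16$. Call $E$ *gain-based* if it satisfies two conditions:

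- it is a function of $V^\top V$ and of randomness independent of $K,V$;
- w.h.p., $|Vz|\ge|z|/2$ for all $z\in E$.

A uniformly random subspace qualifies, by fact (F1) of the appendices. The top eigenspace of $V^\top V$ then qualifies by the Courant–Fischer theorem.

**Two elementary bounds.** If $k=o(d)$, then w.h.p.
$$\max_h|V_hz-V_hz_*|\ge\tfrac12\qquad\text{for every }z\in E.\tag{2}$$
Indeed, given $V$ and $E$, the squared distance from $Vz_*$ to $VE$ has mean at least $(\|V\|_F^2-k\|V\|^2)/r=(1-o(1))H$ and variance $O(H/r)$.

A query orthogonal to all key differences in head $h$ returns $V_h\bar z$. Here $\bar z\in E$ is the mean record under weights proportional to $e^{b_i}$, and it does not depend on $h$. Every head has such a query if $N\le r$ or $k<r$. So for $\delta<1/2$, (2) gives $N_E(\delta)>r$, and $N_E(\delta)=\infty$ when $k<r$.

**Simulation.** A *free prefix* of length $M$ gives each head its own $M$ keys, values and biases, with no coupling. We say that $E$ has *overhead* at most $T$ if the following holds for every free prefix and every $\delta>0$. Some library in $E$ with at most $TM$ records reproduces every head to within $\delta$ on all unit queries, and it uses no biases if the prefix uses none. Taking $M=1$ gives $N_E(\delta)\le T$.

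Table 1: Records needed to match one unrestricted record, for $m\ge\sqrt r$ and $0<\delta\le r^{-1/2}$.

| Record space | Dimension | Count | Reference |
|---|---|---|---|
| Any | less than $r$ | $\infty$ | Section 2 |
| Top eigenspace or random | $\kappa r$, fixed $\kappa\ge12$ | $d^{\Theta(\log d)}$ | Theorems 1–2 |
| Top eigenspace or random | $\kappa r$, $\kappa\to\infty$, $\kappa=r^{o(1)}$ | $H^{(1+o(1))\log r/\log\kappa}$ | Theorems 1–2 |
| Built from $K$ and $V$ | at most $10r$ | between $r$ and $4d$ | Theorem 3 |

## 3 SHARP COUNTS AND A SUBSPACE THAT AVOIDS THEM

**Theorem 1 (Converse).** *Let $E$ be gain-based with $1\le\kappa=r^{o(1)}$. Suppose that one of the following holds:*

*(a) $m\ge\sqrt r$, and $\Delta=\min\{1/\delta,\ \sqrt r/\log^3r\}$;*

*(b) $m=1$, $\delta\le1/4$, and $\Delta=r^{1/4}/\log^3r$.*

*Then w.h.p.*
$$\log N_E(\delta)\ \ge\ (1-o(1))\left(\frac{2\log\Delta}{\log(C\kappa)}-C\right)\log H.\tag{3}$$

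**Theorem 2 (Construction and exact exponent).** *Let $E$ be gain-based with $\kappa\ge12$. W.h.p., at every gain $m>0$, its overhead is at most*
$$2d\,H^{\log r/\log(\kappa/11)}.\tag{4}$$
*Consequently, if $m\ge\sqrt r$, $0<\delta\le r^{-1/2}$, $\kappa\to\infty$ and $\kappa=r^{o(1)}$, then w.h.p.*
$$\log N_E(\delta)=(1+o(1))\,\frac{\log r\,\log H}{\log\kappa}.\tag{5}$$

**Theorem 3 (A subspace with linear overhead).** *Let $H$ be even and $H\ge C\sqrt r$. W.h.p. there is a subspace of dimension at most $10r$, depending only on $K$ and $V$, whose overhead is at most $4d$ at every gain. It is obtained from kernel computations, singular value decompositions and linear solves.*

**Interpreting the bounds.** At the standard gain and tolerance $r^{-1/2}$, a gain-based subspace has polynomial cost exactly when its dimension is $r^{1+\Omega(1)}$. For fixed $\kappa\ge12$ the cost is finite but equals $d^{\Theta(\log d)}$. At unit gain, case (b) gives the same order already at the constant tolerance $1/4$.

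Theorems 2 and 3 also give universality. A free prefix approximates a continuous function $f$ on the sphere by taking keys $\lambda q_i$ and values $f(q_i)$, with $\{q_i\}$ a fine net and $\lambda$ large. Hence one bias-free prompt in $O(r)$ dimensions can make all $H$ heads approximate arbitrary continuous functions of their queries at once.

### 3.1 Why confinement costs records: crosstalk between heads

A *router* in $E$ is a family of nonempty finite sets $Q_h\subset E\cap\ker V_h$ such that
$$\max_{u\in Q_h}\langle q,K_hu\rangle>\max_{u\in Q_{h'}}\langle q,K_hu\rangle\qquad(|q|=1,\ h'\ne h).\tag{6}$$
Adding large multiples of the vectors in $Q_h$ to the records meant for head $h$ makes that head retrieve them. The values it reads are unchanged (Appendix B).

Start by giving each head $2r$ routing vectors whose keys are the signed coordinate vectors. They guarantee a score of at least $r^{-1/2}$ on every unit query. In a gain-based subspace, each routing vector also produces a key of relative size about $\kappa^{-1/2}$ in every other head. A query aligned with this leaked key is misrouted.

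Each leak can be outvoted by a new routing vector, which leaks in turn. The number of vectors grows by a factor $H$ per round. The process stops when the leaks fall below $r^{-1/2}$, after about $\log r/\log\kappa$ rounds. This is the exponent in (5).

### 3.2 Why no library does better

An arbitrary library need not route. It may use soft attention, biases, or cancellations among very large records. The converse therefore works with the convex log-partition function.

A level set of this function defines a seminorm. If every head is nearly constant, then adding a value direction of a head to one of its key directions can barely decrease the seminorm. Repeating this move $n$ times produces about $H^n$ vectors whose seminorms remain large on average. These vectors are so spread out that one record can account for only about $(C\kappa)^n$ of them. Hence either the library has about $(H/C\kappa)^n$ records, or its log-partition function is nearly flat. Flatness contradicts (2) (Appendix A).

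### 3.3 The loss comes from orientation

The subspace of Theorem 3 removes the leaks in advance. Split the heads into two halves. For each half, take directions that its value maps annihilate and that the other half's key maps barely see. These directions separate the halves in one round. Within a half, the leaked keys can be made exactly parallel to the intended keys, so a scalar comparison identifies the head (Appendix C).

Thus most of the dimensions go to directions with *zero* value gain in the heads they serve. Choosing them requires the key maps.

## 4 RELATIONSHIP TO PRIOR WORK

**Restricted records.** The closest work is Anonymous (2027), from which the question comes. We also adapt two of its devices: replacing a record by shifted copies so that the partition function factors, and symmetrizing through pairs of records. Its entropy-area converse needs equal weights, whereas ours allows biases. Our theorems concern a different interface and do not imply its scalar rates.

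**Universality of prompts.** Petrov et al. (2024) prove universality for a suitably chosen head. Hsu & Lai (2026) treat a random single head under a rank condition that lets keys and values be prescribed separately. Imposing such a condition jointly on all our heads would require $2d$ record dimensions, twice the width of the layer. Theorems 2 and 3 need $O(r)$.

**Attention size bounds.** Amsel et al. (2025) show that additional heads cannot cheaply replace head rank. Haverbeck et al. (2026) and Chen et al. (2026) study compression of the cache of one head. Usami et al. (2026) show that fusing heads into a single softmax can require exponentially many records, even with biases. Their bound needs exact equality or unbounded queries. Here the heads keep separate normalizers, the queries are bounded, and the restricted resource is the dimension shared among heads.

**Mathematical ingredients.** The iteration in Section 3.1 is the invariant-polytope method for switched linear systems (Rota & Strang, 1960; Brayton & Tong, 1979). Ahmadi & Jungers (2016) show that such polytopes can need unboundedly many facets, for special families in fixed dimension. Our converse needs a quantitative count for random maps in growing dimension, and it must cover softmax libraries. Lemma 5 is an analog, for small sets of words, of Haagerup's (1979) inequality in free groups.

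## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

**What the results say.** Prompt length can replace all but $O(r)$ record dimensions. The top value eigenspace and a random subspace pay the same leading exponent, and this cost survives free biases. A subspace built from both maps pays only a linear cost.

**Limitations.** The weights are Gaussian, there is one layer, and no context tokens compete with the records. The theorems therefore do not explain the RoBERTa measurements. The constructions use records of large norm.

The exact exponent is proved only for $\delta\le r^{-1/2}$. At the standard gain and constant tolerance, (3) gives a polynomial whose degree grows like $\log(1/\delta)$, and the true order remains open. Finiteness for $1\le\kappa<12$ is also open.

The superpolynomial cost concerns uniform error. For $\kappa\ge C$, the first $2d$ routing vectors already route a uniformly random query correctly w.h.p. Its own score is at least $\sqrt{\log r/r}$, while all leaked scores are at most $C\sqrt{\log r/(\kappa r)}$.

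**Conclusion.** In a random multi-head layer, one unrestricted record is worth $d^{\Theta(\log d)}$ records in the top value eigenspace of dimension $12r$. Under the hypotheses of Theorem 3, it is worth at most $4d$ records in a smaller, better oriented subspace.

## GUIDE TO THE APPENDICES

Appendices A, B and C prove Theorems 1, 2 and 3. A *Haar frame* is a uniformly random matrix with orthonormal columns. It has the law of $G(G^\top G)^{-1/2}$ for a Gaussian matrix $G$. If the law of a tall random matrix $X$ is invariant under left multiplication by orthogonal matrices, we may write $X=O(X^\top X)^{1/2}$ with $O$ a Haar frame independent of $X^\top X$.

We use three published facts.

**(F1)** (Davidson & Szarek, 2001.) Let $G$ be a $p\times p'$ standard Gaussian matrix with $p\ge p'$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt{p'}+t$ of $\sqrt p$.

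**(F2)** (Milman & Schechtman, 1986.) Let $O$ be a $p\times k$ Haar frame with $k<p$, and let $f$ be $L$-Lipschitz for the Frobenius norm. Then $\mathbb P(f(O)>\operatorname{median}f+Lt)\le2e^{-cpt^2}$.

**(F3)** (Szarek, 1991.) Let $G$ be $p\times p$ with independent $\mathcal N(0,1/p)$ entries, and let $j\le p/2$. With probability at least $1-Ce^{-cj^2}$, its $j$ smallest singular values are at most $Cj/p$.

## A THE CONVERSE

### A.1 Step 1. Normalize the restricted maps

Let $B\in\mathbb R^{d\times k}$ be an orthonormal basis of $E$, chosen from the same data as $E$. Put
$$\mathsf K=\sqrt{d/k}\,KB,\qquad\mathsf V=\sqrt{d/k}\,VB,$$
with row blocks $\mathsf K_h,\mathsf V_h$. Write each record as $\sqrt{d/k}\,Bz_i/m$ with $z_i\in\mathbb R^k$, and multiply outputs and targets by $m$. Then (1) holds with the maps $\mathsf K_h,\mathsf V_h$ and gain one. The tolerance becomes $\varepsilon=m\delta$.

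The matrix $\mathsf K$ has independent $\mathcal N(0,1/k)$ entries and is independent of $\mathsf V$. The law of $\mathsf V$ is left invariant, because left rotations of $V$ do not change $V^\top V$. W.h.p. its singular values lie between $\frac12\sqrt{d/k}$ and $3\sqrt{d/k}$. Therefore $\mathsf V=GM$, where $G$ has independent $\mathcal N(0,1/k)$ entries and w.h.p. $\|M\|,\|M^{-1}\|\le C$.

Fix an integer $1\le n\le\log r$. Choose disjoint groups of heads $I_0,\dots,I_n$, each of size $\ell=\lfloor H/(n+1)\rfloor$. Note that $\ell/\kappa\to\infty$. Set
$$S_j=\sum_{h\in I_j}\mathsf K_h^\top\mathsf K_h,\qquad T_j=\sum_{h\in I_j}\mathsf V_h^\top\mathsf V_h.$$
By (F1), w.h.p. for all $h$ and $j$,
$$\|\mathsf K_h\|,\|\mathsf V_h\|\le C,\qquad \frac{c\ell}{\kappa}I\preceq S_j,T_j\preceq\frac{C\ell}{\kappa}I.\tag{7}$$
For $h\in I_j$ define
$$X_h=\ell\,\mathsf K_hS_j^{-1},\qquad Y_h=\ell\,\mathsf V_hT_j^{-1},\qquad A_h=\mathsf K_h^\top X_h-\mathsf V_h^\top Y_h.$$
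Under (7),
$$\|X_h\|,\|Y_h\|\le C\kappa,\qquad\frac1\ell\sum_{h\in I_j}\mathsf K_h^\top X_h=I.\tag{8}$$

### A.2 Step 2. Bound one centered step

**Lemma 4.** *Let $O$ be an $\ell r\times k$ Haar frame with $r\times k$ blocks $O_h$, and put $Z_h=\ell O_h^\top O_h-I$. Let $\mathcal C$ be the event $\max_h\|O_h\|\le C_0\sqrt{\kappa/\ell}$, where $C_0$ is a sufficiently large constant. For fixed vectors $x_h$ with $\sum_h|x_h|^2=\sigma^2$,*
$$\mathbb P\Big(\mathcal C\text{ and }\Big|\sum_hZ_hx_h\Big|>C\sqrt\kappa\,\sigma\Big)\le e^{-2r}.$$

*Proof.* Write $f(O)=|\sum_hZ_hx_h|$ and $p=\ell r$. We first bound the second moment of $f$.

The random projection $P=OO^\top$ satisfies
$$\mathbb EP_{11}^2=\frac{k(k+2)}{p(p+2)}\le\frac{3k^2}{p^2},\qquad\mathbb EP_{12}^2\le\frac{2k}{p^2}.$$
The second bound follows from $\sum_jP_{1j}^2=P_{11}$. Right invariance gives $\mathbb EZ_h^2=vI$ for a scalar $v$. Since $\mathbb EZ_h=0$ and $O_hO_h^\top$ is a diagonal block of $P$,
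$$v\le\frac{\ell^2}{k}\,\mathbb E\|O_hO_h^\top\|_F^2\le\frac{\ell^2}{k}\cdot\frac{3rk^2+2r^2k}{p^2}\le5\kappa.$$
The blocks are exchangeable and $\sum_hZ_h=0$. Hence $\mathbb EZ_hZ_{h'}=-vI/(\ell-1)$ for $h\ne h'$, and
$$\mathbb Ef^2=v\sigma^2-\frac{v}{\ell-1}\Big(\Big|\sum_hx_h\Big|^2-\sigma^2\Big)\le10\kappa\sigma^2.$$

For $O,O'\in\mathcal C$, Cauchy–Schwarz gives
$$|f(O)-f(O')|\le\ell\sum_h(\|O_h\|+\|O_h'\|)\,\|O_h-O_h'\|\,|x_h|\le2C_0\sqrt{\kappa\ell}\,\sigma\,\|O-O'\|_F.$$
Extend $f$ from $\mathcal C$ to all frames with the same Lipschitz constant. By (F1), $\mathbb P(\mathcal C)\ge9/10$. By Markov's inequality, $\mathbb P(f>10\sqrt\kappa\sigma)\le1/10$. The extension therefore has median at most $10\sqrt\kappa\sigma$. Apply (F2) with $t=C/\sqrt\ell$. □

### A.3 Step 3. Show that the products spread out

For a word $w=(h_1,\dots,h_j)\in I_1\times\dots\times I_j$, write $A_w=A_{h_j}\cdots A_{h_1}$. The empty word gives the identity. Put $s=\lfloor r/\log^3r\rfloor$.

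**Lemma 5.** *There is a constant $C_1\ge4$ such that w.h.p. the following holds. For every $h_0\in I_0$, every unit $y\in\operatorname{range}\mathsf K_{h_0}^\top$, every $j\le n$, and every set $W$ of at most $s$ words of length $j$,*
$$\Big|\sum_{w\in W}A_wy\Big|\le2(C_1\kappa)^{j/2}\sqrt{|W|}.\tag{9}$$

*Proof.* Condition on $(\mathsf K_h)_{h\in I_0}$ and on Gram matrices $S_j,T_j$ that satisfy (7). For $j\ge1$, the stacked key and value maps of group $j$ are then $O^{(j)}S_j^{1/2}$ and $\widetilde O^{(j)}T_j^{1/2}$, with mutually independent Haar frames. This follows from invariance under separate rotations of the groups. In the notation of Lemma 4,
$$A_h=S_j^{1/2}Z_hS_j^{-1/2}-T_j^{1/2}\widetilde Z_hT_j^{-1/2}\qquad(h\in I_j),$$
because the two identity terms cancel. On the event (7), all the frames lie in $\mathcal C$ if $C_0$ is large.

Fix $h_0$, $y$, $j\ge1$ and $W$. Write $x_W=\sum_{w\in W}A_wy$ and $W_h=\{w':(w',h)\in W\}$. Then $x_W=\sum_{h\in I_j}A_hx_{W_h}$, and the vectors $x_{W_h}$ depend only on earlier groups. The matrices $S_j,T_j$ have bounded condition numbers. Two applications of Lemma 4 therefore show that the inequality
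$$|x_W|^2\le C_1\kappa\sum_h|x_{W_h}|^2\tag{10}$$
fails, with (7) holding, with probability at most $2e^{-2r}$.

For each $h_0$, let $y$ range over a $1/2$-net of the unit sphere of $\operatorname{range}\mathsf K_{h_0}^\top$, of size at most $5^r$. For each $j$ there are at most $H^{ns}=e^{o(r)}$ nonempty sets $W$. Since $5<e^2$, a union bound gives (10) for all these choices w.h.p.

As $\sum_h|W_h|=|W|$, induction on $j$ yields $|x_W|^2\le(C_1\kappa)^j|W|$ on the nets. The map $y\mapsto x_W$ is linear, so passing to all unit $y$ costs a factor two. □

The rest of the proof is deterministic on the events (2), (7) and (9).

### A.4 Step 4. Attach a seminorm to the library

Put $\Lambda=(C_1\kappa)^{n/2}$, and assume
$$\kappa^2\Lambda\le\sqrt r/\log^3r.\tag{11}$$
This implies $n\le\log r$. Set $\tau=1/(C_2\kappa^2\Lambda)$. Suppose, for a contradiction, that a library has error at most $\varepsilon$ and size
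$$N<\frac{\ell^n}{C_3\kappa^2\Lambda^2}.\tag{12}$$
The constants $C_2,C_3\ge1$ are fixed in Step 6. Note that $\log(2N)\le C\log^2r$.

Let $\pi_i\propto e^{b_i}$ be probabilities, and put $\bar z=\sum_i\pi_iz_i$ and $x_i=z_i-\bar z$. For $y\in\mathbb R^k$ define
$$\Psi(y)=\log\sum_i\pi_ie^{\langle y,x_i\rangle},\qquad\Phi(y)=\Psi(y)+\Psi(-y),\qquad\|y\|_*=\max_{i:\,x_i\ne0}\frac{|\langle y,x_i\rangle|}{|x_i|}.$$
An empty maximum is zero. Both $\Psi$ and $\Phi$ are convex, nonnegative and zero at the origin, and $\|y\|_*\le|y|$. The output is
$$F_h(q)=\mathsf V_h\big(\bar z+\nabla\Psi(\mathsf K_h^\top q)\big).\tag{13}$$

We record three consequences.

*Accuracy.* Since $\mathsf V_h\nabla\Phi(\mathsf K_h^\top q)=F_h(q)-F_h(-q)$, convexity gives
$$\Phi(\mathsf K_h^\top q+\mathsf V_h^\top v)\ge\Phi(\mathsf K_h^\top q)-2\varepsilon|v|\qquad(|q|=1,\ v\in\mathbb R^r).\tag{14}$$

*Few terms.* Let $R=\max_{|y|\le\tau}\Phi(y)$. Evaluating $\Psi$ at $\tau x_i/|x_i|$ shows that $\pi_ie^{\tau|x_i|}\le e^R$, and this also holds when $x_i=0$. Hence
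$$\Psi(y)\le R+\log N\qquad\text{whenever }\|y\|_*\le\tau.\tag{15}$$

*Nearly invisible queries.* For every $h$ and every $q\in\mathbb R^r$, there is a unit $\xi\perp q$ with
$$\|\mathsf K_h^\top\xi\|_*\le\nu:=C\log r/\sqrt r.\tag{16}$$
Indeed, a uniform unit vector $\xi\in q^\perp$ satisfies $\mathbb P(|\langle\xi,u\rangle|>t|u|)\le2e^{-(r-1)t^2/2}$. Take a union bound over the vectors $u=\mathsf K_hx_i/|x_i|$.

By (11), the quantity $\omega=4\nu/\tau$ is $O(\log^{-2}r)$. In particular $n\omega\to0$.

Steps 5 and 6 prove the flatness bound
$$R\le\varepsilon+\log N.\tag{17}$$
Assume that it fails. Let $g(y)=\inf\{t>0:\Phi(y/t)\le R\}$. This is a seminorm, because $\{\Phi\le R\}$ is a symmetric convex neighborhood of zero. Convexity, continuity and $\Phi(0)=0$ give
$$g(y)\ge\min\{1,\Phi(y)/R\},\qquad g(y)\ge1\ \Rightarrow\ \Phi(y)\ge R.\tag{18}$$
If $\|y\|_*\le\tau$, then (15) gives $\Phi(y)\le4R$, and so $\Phi(y/4)\le R$. Thus
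$$g(y)\le4\|y\|_*/\tau.\tag{19}$$
Applying (18) at a point that attains $R$ shows that some unit vector $y_*$ has $g(y_*)\ge1/\tau$.

### A.5 Step 5. Show that value directions barely reduce the seminorm

We claim that for all $h$ and all $q,v\in\mathbb R^r$,
$$g(\mathsf K_h^\top q+\mathsf V_h^\top v)\ge(1-2\omega)\,g(\mathsf K_h^\top q)-2|q|-2|v|.\tag{20}$$
If $g(\mathsf K_h^\top q)\le2|q|$, the right side is nonpositive. Otherwise, rescale $(q,v)$ so that $g(\mathsf K_h^\top q)=1+\omega$. Then $|q|<1$.

Take $\xi$ from (16). The query $q'=q+\sqrt{1-|q|^2}\,\xi$ has unit norm. Put $\theta=\mathsf K_h^\top q'$. By (19), $g(\theta-\mathsf K_h^\top q)\le\omega$. Hence $g(\theta)\ge1$, and so $\Phi(\theta)\ge R$.

Since $\varepsilon<R$, (14) gives $\Phi(\theta+\mathsf V_h^\top v)\ge R(1-2|v|)$. By (18), $g(\theta+\mathsf V_h^\top v)\ge1-2|v|$. Therefore
$$g(\mathsf K_h^\top q+\mathsf V_h^\top v)\ge1-\omega-2|v|\ge(1-2\omega)(1+\omega)-2|v|,$$
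which proves (20).

### A.6 Step 6. Count the directions the library must cover

Apply (20) with $q=X_hy$ and $v=-Y_hy$, and average over a group. By (8) and convexity of $g$,
$$\frac1\ell\sum_{h\in I_j}g(A_hy)\ge(1-2\omega)\,g(y)-C\kappa|y|.\tag{21}$$

By (8), $y_*$ is the average of the vectors $\mathsf K_h^\top X_hy_*$ over $h\in I_0$. Each has norm at most $C\kappa$, and one has seminorm at least $1/\tau$. Normalizing that one gives a unit $y_0\in\operatorname{range}\mathsf K_{h_0}^\top$ with $g(y_0)\ge1/(C\kappa\tau)$.

Put $y_w=A_wy_0$. By (9), words of length $j$ satisfy $|y_w|\le2(C_1\kappa)^{j/2}$. These bounds sum to at most $2\Lambda$ over $j<n$. Iterating (21) gives
$$\ell^{-n}\sum_{|w|=n}g(y_w)\ge\frac{(1-2\omega)^n}{C\kappa\tau}-C\kappa\Lambda.$$
Here $(1-2\omega)^n\ge1/2$ for large $r$. Choose $C_2$ so that the second term is at most half of the first. Then (19) yields
$$\ell^{-n}\sum_{|w|=n}\|y_w\|_*\ge2\gamma,\qquad\gamma=c/\kappa.\tag{22}$$

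For each of the at most $2N$ unit vectors $e=\pm x_i/|x_i|$, let $W_e$ be the set of words of length $n$ with $\langle e,y_w\rangle>\gamma$. If $W\subset W_e$ and $|W|\le s$, then (9) gives $\gamma|W|\le2\Lambda\sqrt{|W|}$, that is, $|W|\le4\Lambda^2/\gamma^2$. By (11) this is smaller than $s$. So $W_e$ has no subset of size $s$, and the same bound holds for $W_e$ itself. A second use of (9) gives
$$\sum_{w\in W_e}\langle e,y_w\rangle\le4\Lambda^2/\gamma.$$
Summing over $e$,
$$\ell^{-n}\sum_{|w|=n}\|y_w\|_*\le\gamma+\frac{8N\Lambda^2}{\gamma\,\ell^n}.$$
With (22), this forces $N\ge\gamma^2\ell^n/(8\Lambda^2)$, which contradicts (12) for large $C_3$. This proves (17).

### A.7 Step 7. Show that a flat library misses the target

Put $D=\varepsilon+2\log N+1$. By (15) and (17), $\Psi(y)\le D$ whenever $\|y\|_*\le\tau$.

For each head, choose a unit $\xi$ as in (16) and put $\theta_h=\mathsf K_h^\top\xi$. By (2), (7) and (13),
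$$m/2\le\varepsilon+C\max_h|\nabla\Psi(\theta_h)|.\tag{23}$$
For every $t>0$, convexity and $\Psi\ge0$ give
$$t\,|\nabla\Psi(\theta_h)|\le\max_{|e|=1}\Psi(\theta_h+te)\le\sup_{\|y\|_*\le\nu+t}\Psi(y).\tag{24}$$
Now assume $\kappa^2\Lambda\le c_0\Delta$ for a small constant $c_0\le1$. This implies (11) in both cases of the theorem.

*Case (a).* Take $t=\tau/2\ge\nu$. Then $|\nabla\Psi(\theta_h)|\le2D/\tau$. Dividing (23) by $m\ge\sqrt r$ gives
$$\tfrac12\le C\kappa^2\Lambda\Big(\delta+\frac{\log^2r}{\sqrt r}\Big)\le2Cc_0.$$
This is false for small $c_0$.

*Case (b).* Here $D\le C\log^2r$. Put $\tau'=\tau/D$. If $\|y\|_*\le\tau'$, convexity gives $\Psi(\pm y)\le1$. So the variable $U=\langle y,x_i\rangle$, with $i\sim\pi$, has $\mathbb EU=0$ and $\mathbb Ee^{|U|}\le2e<6$.

For $|\lambda|\le1$ we have $e^{\lambda U}\le1+\lambda U+\lambda^2e^{|U|}$, and hence $\Psi(\lambda y)\le6\lambda^2$. Since $2\nu\le\tau'$ for large $r$, taking $t=\nu$ in (24) gives
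$$|\nabla\Psi(\theta_h)|\le\frac{24\nu}{\tau'^2}\le\frac{C(\kappa^2\Lambda)^2\log^5r}{\sqrt r}=O(1/\log r).$$
Then (23) reads $1/2\le1/4+o(1)$, which is false.

In both cases (12) is impossible. Since $\kappa=r^{o(1)}$ and $\ell=H^{1-o(1)}$,
$$N_E(\delta)\ge\big(\ell/(C\kappa^3)\big)^n=H^{(1-o(1))n}.$$
The largest integer $n$ with $\kappa^2(C_1\kappa)^{n/2}\le c_0\Delta$ is at least $2\log\Delta/\log(C_1\kappa)-C$. If it is positive, we obtain (3). Otherwise (3) is trivial. □

## B THE COUNTED CONSTRUCTION

### B.1 Step 1. Turn a router into a simulation

**Lemma 6.** *Suppose that $E$ contains a router, and that $z\mapsto(K_hz,V_hz)$ maps $E$ onto $\mathbb R^{2r}$ for each $h$. Then $E$ has overhead at most $\sum_h|Q_h|$.*

*Proof.* Let the free prefix of head $h$ have keys $k_{hi}$, values $v_{hi}$ and biases $b_{hi}$, for $i\le M$. Choose $z_{hi}\in E$ with $K_hz_{hi}=k_{hi}$ and $V_hz_{hi}=v_{hi}$. Let class $h$ consist of the records $z_{hi}+\lambda u$, for $i\le M$ and $u\in Q_h$, with biases $b_{hi}$. The library is the union of the classes.

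In head $h$, a record of class $h$ has value $v_{hi}$ and unnormalized weight
$$e^{b_{hi}+m\langle q,k_{hi}\rangle}\,e^{\lambda m\langle q,K_hu\rangle}.$$
The sum over $u$ factors out. So the output conditioned on class $h$ equals the prefix output exactly.

By compactness, (6) holds with a uniform margin $\mu>0$. In head $h$, every record of another class therefore has attention weight $O(e^{-\lambda m\mu})$ and value $O(\lambda)$, uniformly in $q$. The error tends to zero as $\lambda\to\infty$. □

### B.2 Step 2. Bound the crosstalk

Use the maps $\mathsf K_h,\mathsf V_h$ of Step A.1. For each $h$, choose a $(k-r)$-dimensional subspace of $\ker\mathsf V_h$ as a function of $\mathsf V$. Let $L_h$ be the pseudoinverse of the restriction of $\mathsf K_h$ to this subspace. Then $\mathsf K_hL_h=I$ and $\mathsf V_hL_h=0$.

By (F1) with $t=\sqrt r/10$, w.h.p. for all $h$,
$$\|L_h\|\le\frac{\sqrt k}{\sqrt{k-r}-1.1\sqrt r}.$$
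For $h'\ne h$, the matrix $\mathsf K_{h'}$ is independent of $L_h$. So w.h.p., for all such pairs, its restriction to the $r$-dimensional range of $L_h$ has norm at most $2.1\sqrt{r/k}$. Hence
$$\|\mathsf K_{h'}L_h\|\le\frac{2.1}{\sqrt{\kappa-1}-1.1}\le\rho:=\sqrt{11/\kappa}<1.$$
The middle inequality holds at $\kappa=12$. It persists because $(\sqrt{\kappa-1}-1.1)/\sqrt\kappa$ is increasing.

The representation $\mathsf V=GM$ shows that w.h.p. every $\mathsf V_h$ is onto. Together with $L_h$, this gives the surjectivity required in Lemma 6.

### B.3 Step 3. Outvote every leak

Let $n=1+\lfloor\log r/\log(\kappa/11)\rfloor$, so that $\rho^n<r^{-1/2}$. Choose $\beta>1$ with $(\beta\rho)^n\le r^{-1/2}$. Define
$$\mathcal K_h^0=\{\pm e_1,\dots,\pm e_r\},\qquad\mathcal K_h^{j+1}=\{\beta\,\mathsf K_hL_{h'}x:\ h'\ne h,\ x\in\mathcal K_{h'}^j\},\qquad Q_h=\bigcup_{j<n}L_h\mathcal K_h^j.$$
Then $Q_h\subset\ker\mathsf V_h$, and vectors in $\mathcal K_h^j$ have norm at most $(\beta\rho)^j$.

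Fix $h$ and a unit $q$, and put $\phi=\max_{u\in Q_h}\langle q,\mathsf K_hu\rangle$. Level zero gives $\phi\ge r^{-1/2}$. Consider a rival vector $L_{h'}x$ with $h'\ne h$ and $x\in\mathcal K_{h'}^j$. The vector $\beta\,\mathsf K_hL_{h'}x$ lies in $\mathcal K_h^{j+1}$.

- If $j<n-1$, this vector is the key of an element of $Q_h$.
- If $j=n-1$, its norm is at most $r^{-1/2}$.

In both cases $\langle q,\mathsf K_hL_{h'}x\rangle\le\phi/\beta<\phi$. So the sets $Q_h$ form a router, of total size at most
$$2rH\sum_{j<n}(H-1)^j\le2rH^n\le2d\,H^{\log r/\log(\kappa/11)}.$$
Lemma 6 now gives (4).

Under the hypotheses of (5), we have $\Delta=\sqrt r/\log^3r$ and $\log r/\log\kappa\to\infty$. Also $\log d=O(\log H)$. The right side of (3) and the logarithm of (4) are therefore both $(1+o(1))\log r\log H/\log\kappa$. □

## C THE SUBSPACE WITH LINEAR OVERHEAD

### C.1 Step 1. Separate the two halves

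We use the original maps $K,V$. Split the heads into two halves. Let $\Gamma$ be either half and $\Gamma'$ the other, and write $K_\Gamma,V_\Gamma$ for the stacked maps.

Almost surely, $\ker V_\Gamma$ has dimension $d/2$. Given $V$, the restriction of $K_{\Gamma'}$ to this kernel is a square Gaussian matrix with entry variance $1/d$. Let $u_1^\Gamma,\dots,u_{2r}^\Gamma$ be orthonormal right singular vectors for its $2r$ smallest singular values, chosen as functions of $V$ and $K_{\Gamma'}^\top K_{\Gamma'}$. Let $U_\Gamma$ be the matrix with these columns.

By (F3), $\|K_{\Gamma'}U_\Gamma\|\le C/H$ w.h.p. The law of $K_{\Gamma'}U_\Gamma$ is left invariant, so it equals a $(d/2)\times2r$ Haar frame times a matrix of the same norm. By (F1), w.h.p. every $r$-row block of that frame has norm at most $C/\sqrt H$. Consequently
$$\max_j|\langle q,K_hu_j^\Gamma\rangle|\le CH^{-3/2}\qquad(h\in\Gamma',\ |q|=1).\tag{25}$$

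For $h\in\Gamma$, the matrix $K_h$ is independent of $U_\Gamma$. By (F1), w.h.p. all the $r\times2r$ matrices $K_hU_\Gamma$ have smallest singular value at least $0.3/\sqrt H$. Consequently
$$\max_j|\langle q,K_hu_j^\Gamma\rangle|\ge\frac{0.3}{\sqrt{2rH}}\qquad(h\in\Gamma,\ |q|=1).\tag{26}$$

Both bounds hold for both halves w.h.p. If $H\ge C\sqrt r$ with $C$ large, the right side of (26) is at least twice that of (25).

### C.2 Step 2. Separate the heads within a half

The $d\times d$ matrix that stacks $K_\Gamma$ and $V_\Gamma$ is almost surely invertible. Regarding head indices as integers, define $\widehat u_j^\Gamma$ by
$$V_\Gamma\widehat u_j^\Gamma=0,\qquad K_h\widehat u_j^\Gamma=h\,K_hu_j^\Gamma\quad(h\in\Gamma).$$
For $h\in\Gamma$ and small $\eta>0$, put
$$Q_h=\Big\{\pm\big[(1-\eta h^2)\,u_j^\Gamma+2\eta h\,\widehat u_j^\Gamma\big]:\ 1\le j\le2r\Big\}\subset\ker V_h.$$

For $h,h'\in\Gamma$, the keys of $Q_{h'}$ in head $h$ are
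$$\pm\big(1+\eta h^2-\eta(h-h')^2\big)\,K_hu_j^\Gamma.$$
For small $\eta$ the coefficient is positive, and it is strictly largest at $h'=h$. Since the maximum in (26) is positive, (6) holds within each half.

Between the halves, (25) and (26) give (6) at $\eta=0$ with a uniform margin. It therefore persists for small $\eta>0$. The sets $Q_h$ form a router of total size at most $4rH=4d$.

### C.3 Step 3. Add room for the prefix

Let $E$ be spanned by the $8r$ vectors $u_j^\Gamma,\widehat u_j^\Gamma$ of the two halves and by the first $2r$ coordinate vectors of $\mathbb R^d$. Then $\dim E\le10r$, and $E$ contains the router.

On the span of those coordinate vectors, each map $(K_h,V_h)$ is a $2r\times2r$ Gaussian matrix, so it is almost surely invertible. Lemma 6 gives overhead at most $4d$. □
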